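# Dynamic Regret versus Policy Movement in Adversarial Linear Mixture MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic linear mixture MDPs with adversarial full-information rewards and a fixed initial state. Denote by $d$ the feature dimension, $H$ the horizon, $K$ the number of episodes and $A$ the number of actions. Li, Zhao and Zhou (2023) bounded the dynamic regret through the path length $P_T$ of the compared policies, leaving a gap of $H^{3/2}$. We close this gap for unrestricted state spaces, and determine how the answer depends on the movement of the learner's own policy.

Suppose that $P_T\le\Gamma$ and that the learner's expected path length, in the same norm, is at most $M$. Let $C=H^3K(1+\Gamma)\log A$. For $H\ge4$, we construct a known MDP, with $d=1$ and exponentially many states, on which the expected dynamic regret is $\Omega(\min\{HK,\sqrt C+C/M\})$. Given $\Gamma$ and $M$, a policy optimization algorithm attains expected dynamic regret $\widetilde{\mathcal O}(\sqrt{d^2H^3K}+\sqrt C+C/M)$ under unknown transitions, with no dependence on the number of states. Thus the earlier $H^2\sqrt{K(1+P_T)}$ term can be improved by a factor $\sqrt H$, yet it is optimal up to logarithms among algorithms that move as little as the earlier one. When movement is unrestricted, $\Gamma$ need not be known.

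## 1 Introduction

Linear mixture MDPs [2] model reinforcement learning with many states and a transition kernel that has few unknown parameters. Under adversarial rewards, policy optimization attains static regret that does not depend on the number of states $S$ [3, 4]. Li et al. [1] extended this theory to the *dynamic regret*

$$\text{D-Regret}(K)=\sum_{k=1}^K V_{k,1}^{\pi_k^c}(s_1)-\sum_{k=1}^K V_{k,1}^{\pi_k}(s_1),$$

where the compared policies $\pi^c_1,\dots,\pi^c_K$ have path length $P_T$. For $H\le d$, their algorithm POWERS-FixShare and their lower bound give, respectively,

$$\widetilde{\mathcal O}\Big(\sqrt{d^2H^3K}+\sqrt{H^4(K+P_T)(1+P_T)}\Big)\quad\text{and}\quad\Omega\Big(\sqrt{d^2H^3K}+\sqrt{HK(H+P_T)}\Big).$$

The cost of non-stationarity therefore lies between $\sqrt{HKP_T}$ and $\sqrt{H^4KP_T}$.

POWERS-FixShare has a second property that these bounds do not display. Like a trust-region method [5], it changes the action distribution only slightly at every state. This suggests measuring the learner exactly as the comparator is measured. We call the learner's path length its *movement* $M_T$, and ask how far the regret can be improved and how much movement the improvement requires.

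Assume a fixed initial state, $H\ge4$ and no restriction on $S$. Under $P_T\le\Gamma$ and $\mathbb E[M_T]\le M$, we show that the optimal expected regret is

$$\min\Big\{HK,\ \sqrt C+\frac CM\Big\},\qquad C=H^3K(1+\Gamma)\log A,\tag{1}$$

up to a factor $\mathcal O(\log H)$ and an additive $\widetilde{\mathcal O}(\sqrt{d^2H^3K})$ for learning the transition. We make four remarks.

(1) With unrestricted movement, non-stationarity costs $\sqrt{H^3KP_T}$, up to logarithms. This is a factor $H$ above the lower bound of [1] and a factor $\sqrt H$ below its upper bound.

(2) POWERS-FixShare has movement $\mathcal O(H\sqrt{K(\Gamma+\log A)})$. Every algorithm with this movement suffers $\Omega(\min\{HK,H^2\sqrt{K(1+\Gamma)\log A}\})$. Hence no choice of update rule removes the factor $H^2$ at this level of stability.

(3) With at most $S$ states, where $S\ge H^4A$, the lower bound holds with $C$ replaced by $H^2K(1+\Gamma)\min\{H\log A,\log S\}$.

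(4) With unrestricted movement, the upper bound holds for all $\Gamma$ simultaneously. The data-dependent switching number $S_T$ of [1, Theorem 5] does not appear.

The lower bound has to overcome two difficulties.

- Repeating a static hard instance makes the comparator rewrite $\Theta(H)$ stages at each change. However, $P_T$ takes a maximum over states, so the comparator can rewrite $\Theta(H)$ subproblems for the price of one. We let it visit these subproblems by changing a single stage each time. Each unit of path length then presents the learner with $\Theta(H\log A)$ new bits.
- The learner might use the same economy, preparing several policies and selecting among them at one stage. We prevent this by paying only trajectories that follow a revealed prefix. A random delay places the deciding state at $\Theta(H)$ different stages, and the learner must pay for its reaction at each of them.

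**Notations.** We write $[n]=\{1,\dots,n\}$, $\|x\|_\Sigma=\sqrt{x^\top\Sigma x}$, and $[x]_{[a,b]}$ for $x$ clipped to $[a,b]$. The distributions on $\mathcal A$ form $\Delta(\mathcal A)$. In our own results, $\widetilde{\mathcal O}$ hides only logarithms of $H$, $K$ and the norm bound $B$.

## 2 Related Work

**Dynamic regret.** Fei et al. [6] studied the policy path length in tabular MDPs. Zhao et al. [7] used the occupancy path length $\bar P_T\le HP_T$, and obtained lower bounds by repeating a static instance. For linear mixture MDPs, Li et al. [8] proved $\widetilde{\mathcal O}(\sqrt{d^2H^3K}+\sqrt{HK(H+\bar P_T)})$ without knowing $\bar P_T$. Their notation hides a dependence on $\log S$. Theorem 1 shows that such a dependence is necessary in the path-length term, where it can be as large as $\sqrt H$.

**Horizon dependence of static regret.** Ji et al. [9] showed that exponentially many states cost an additional $\sqrt H$. Schlisselberg et al. [10] used a tree to prove the static lower bound $\Omega(H\sqrt{K\min\{H\log A,\log(SA/H)\}})$, and attained $\mathcal O(\sqrt{H^3K\log A})$ with known transitions. The known-transition case $\Gamma=0$, $M=\infty$ of (1) is theirs. Repeating their instance gives only $\sqrt{H^2K(H+\Gamma)\log A}$.

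Our algorithm uses regularized Bellman backups [12], which Li and Tsuchiya [11] used to improve static regret under bandit feedback. Lemma 4 adapts a variance bound from [10], and our transition estimator simplifies that of Zhou and Gu [14].

**Limited movement.** Altschuler and Talwar [15] determined the static regret of prediction with experts under a switching budget, up to logarithms. We borrow the device of holding random rewards fixed over batches. Patel [16] studies dynamic regret under a movement budget in online convex optimization, and Shi et al. [17] charge for each policy switch in adversarial MDPs. These results do not determine the horizon dependence in (1). Shifted entropies, which we use in place of fixed share, are familiar from online learning with movement costs [18].

## 3 Problem Setup

The MDP has finitely many states, $A\ge2$ actions, transition kernels $\{\mathbb P_h\}_{h\in[H]}$ and a fixed initial state $s_1$. Before episode $k$, the environment chooses rewards $r_{k,h}:\mathcal S\times\mathcal A\to[0,1]$ and the learner chooses a Markov policy $\pi_k$. Both choices may be random and may depend on earlier episodes, but they are conditionally independent given those episodes. The learner executes $\pi_k$, and observes its trajectory $(s_{k,h},a_{k,h})_h$ and all of $r_k$.

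We write $\mathbb E_\pi$ for expectation over a trajectory of $\pi$ from $s_1$, and $V^\pi_{k,1}(s_1)=\mathbb E_\pi\sum_h r_{k,h}(s_h,a_h)$. The conditional mean and variance of $V(s_{h+1})$ are $\mathbb P_hV$ and $\mathbb V_hV$.

**Definition 1 (Linear Mixture MDPs).** There are a known map $\phi$ and unknown vectors $\theta_h^*\in\mathbb R^d$ with $\|\theta_h^*\|_2\le B$ such that $\mathbb P_h(s'\mid s,a)=\langle\phi(s'\mid s,a),\theta_h^*\rangle$. For every $V:\mathcal S\to[0,1]$, the vector $\phi_V(s,a)=\sum_{s'}\phi(s'\mid s,a)V(s')$ has norm at most one.

**Dynamic Regret and Movement.** Let $\|\pi-\pi'\|=\sum_{h=1}^H\max_s\|\pi_h(\cdot\mid s)-\pi'_h(\cdot\mid s)\|_1$, and define

$$P_T=\sum_{k=2}^K\|\pi^c_k-\pi^c_{k-1}\|,\qquad M_T=\sum_{k=2}^K\|\pi_k-\pi_{k-1}\|,\qquad \mathrm{Reg}(\Gamma)=\mathbb E\Big[\max_{P_T\le\Gamma}\text{D-Regret}(K)\Big].$$

For $M\in(0,\infty]$, a learner is *$M$-stable* if $\mathbb E[M_T]\le M$ on every instance under consideration. We always have $\mathrm{Reg}(\Gamma)\le HK$.

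**Remark 1 (initial state).** The protocol of [1] lets the environment choose the initial states, but its telescoping argument needs them to coincide. Some restriction is necessary. Give each episode its own initial state, from which the action selects one of two absorbing states, and let a fresh coin decide which of them pays. Every learner then loses $(H-1)K/2$ in expectation to one fixed policy.

## 4 Lower Bound under a Movement Budget

### 4.1 The Hard Instance

Let $H\ge4$, $m=\lfloor H/4\rfloor$ and $b=\lfloor\log_2A\rfloor$, and fix a depth $\ell\in[m]$. Give each action a label in $\{0,1\}^b$, using every label at least once.

**Transition.** A state $(h,g,j,\omega)$ records the stage, an *address*, a *delay* and a binary *word*. Initially $g=j=0$ and $\omega$ is empty. The stage advances at every step, and the other coordinates change only as follows.

- At a stage $h\le m$, if $g=0$ and the action's label begins with 1, then $g$ becomes $h$.
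- On leaving stage $m$, the delay $j$ is drawn uniformly from $[m]$.
- At stages $m+j,\dots,m+j+\ell-1$, the action's label is appended to $\omega$.

By stage $3m$ the word has $b\ell$ bits. We keep only reachable states and make those of stage $H+1$ absorbing. There are at most $2(H+1)(m+1)^22^{b\ell}\le H^32^{b\ell}$ states. Taking $\phi=\mathbb P$ and $\theta_h^*=1$ gives a linear mixture MDP with $d=B=1$.

**Rewards.** Let $U=1+\lfloor\Gamma/8\rfloor$ and $\Phi_0=Ub\ell$. Choose positive integers $\Phi\le\Phi_0$, $n$ and $\tau$ with $\Phi n\tau\le K$. A *batch* consists of $\tau$ episodes, a *phase* of $n$ batches, and a *round* of $b\ell$ phases. We run $\Phi$ phases, after which all rewards are zero.

Each batch has an independent fair coin $\chi\in\{0,1\}$. Let $z_{u,i}$ be the majority of the coins in phase $i$ of round $u$. Set it to zero if there is a tie or the phase is not run. Round $u$ uses the address $g_u=1+((u-1)\bmod m)$.

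In a batch of phase $i$ of round $u$, each of the stages $3m+1,\dots,4m$ pays 1 exactly when

$$g=g_u\quad\text{and}\quad\omega\text{ begins with }(z_{u,1},\dots,z_{u,i-1},\chi).\tag{2}$$

The other stages pay nothing.

**Lemma 1.** *There are compared policies, determined by the coins and satisfying $P_T\le\Gamma$, such that every learner obeys*

$$\mathbb E[\text{D-Regret}(K)]+\frac{\tau-1}{2}\,\mathbb E[M_T]\ \ge\ \frac14\,m\Phi\tau\sqrt n.$$

The proof is in Appendix A.1. Although an episode is worth $m$, a unit of movement gains the learner at most $1/2$ per episode. This is the effect of the random delay.

### 4.2 Regret Lower Bound

Choosing the parameters in Lemma 1 gives our main result, which is proved in Appendix A.2.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Let $H\ge4$, $A\ge2$, $S\ge H^4A$ and $\Lambda=\min\{H\log A,\log S\}$. There is a known linear mixture MDP with $d=1$ and at most $S$ states such that, for all $K\ge1$, $\Gamma\ge0$ and $M\in(0,\infty]$, every $M$-stable learner satisfies*

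$$\mathbb E[\text{D-Regret}(K)]\ge c\,\min\Big\{HK,\ \sqrt{H^2K(1+\Gamma)\Lambda}+\frac{H^2K(1+\Gamma)\Lambda}{M}\Big\}$$

*for some fixed reward sequence and some fixed compared policies with $P_T\le\Gamma$.*

For $S\ge H^4A^H$, the right-hand side is $c$ times (1). We apply this at the movement of POWERS-FixShare, with the proof in Appendix A.3.

**Corollary 1.** *Let $H\ge4$ and $M_0=2H\sqrt{K(\Gamma+\log A)}$. POWERS-FixShare, tuned for path length $\Gamma$ as in [1, Theorem 3], is $M_0$-stable. On the MDP of Theorem 1 with $S=H^4A^H$, every $M_0$-stable learner has, for some reward sequence,*

$$\mathrm{Reg}(\Gamma)=\Omega\big(\min\{HK,\ H^2\sqrt{K(1+\Gamma)\log A}\}\big).$$

**Remark 2 (trust regions).** A learner that changes each action distribution by at most $\varepsilon$ in $\ell_1$ per episode has $M_T\le\varepsilon HK$. Its worst-case regret on this MDP is therefore $\Omega(\min\{HK,H^2(1+\Gamma)\log A/\varepsilon\})$.

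## 5 Matching Dynamic Regret with Known $P_T$

Algorithm 1 maintains one base-learner for each step size in a pool. In this section the pool has a single element. We omit the base-learner index when only one is involved.

**Algorithm 1** Policy optimization with shifted-entropy backups

**Input:** step sizes $\eta_1,\dots,\eta_N\in(0,1/H]$.

Initialize every $\pi_1^i$ as the uniform policy. For $k=1,\dots,K$:

1. Draw $i_k$ with probability $p_k^i\propto\exp\big(H^{-1}\sqrt{(\log N)/K}\,\sum_{t<k}X_t^i\big)$.
2. Execute $\pi_k=\pi_k^{i_k}$ and observe $r_k$.
3. For each $i$, set $V^i_{k,H+1}=0$. For $h=H,\dots,1$, compute $Q^i_{k,h}$ by (5), then $V^i_{k,h}$ and $\pi^i_{k+1,h}$ by (3) with step size $\eta_i$.
4. Set $X_k^i=V^i_{k,1}(s_1)-3\eta_iH^2$ for each $i$.
5. Update the regressions (4) using the value functions of base-learner $i_k$.

### 5.1 Policy Improvement Phase

Let $\alpha=1/(AH)$ and $L=\log(1+AH)$. For $q,p\in\Delta(\mathcal A)$, define

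$$D_\alpha(q,p)=\sum_a(q_a+\alpha)\log\frac{q_a+\alpha}{p_a+\alpha}.$$

Given $Q_{k,h}$ with values in $[0,H-h+1]$, we set

$$V_{k,h}(s)=\max_{q\in\Delta(\mathcal A)}\Big\{\langle q,Q_{k,h}(s,\cdot)\rangle-\frac1\eta D_\alpha\big(q,\pi_{k,h}(\cdot\mid s)\big)\Big\},\tag{3}$$

and let $\pi_{k+1,h}(\cdot\mid s)$ be the maximizer. The regularized maximum is the value passed to the preceding stage.

**Lemma 2.** *Let $p\in\Delta(\mathcal A)$, $Q\in[0,H]^{\mathcal A}$ and $\eta\le1/H$. Let $V$ and $p^+$ be the maximum and maximizer of $\langle q,Q\rangle-D_\alpha(q,p)/\eta$ over $\Delta(\mathcal A)$. Then:*

*(i) $\langle q,Q\rangle-V\le\big(D_\alpha(q,p)-D_\alpha(q,p^+)\big)/\eta$ for all $q\in\Delta(\mathcal A)$;*

*(ii) $\langle p,Q\rangle\le V\le\max_aQ_a$ and $V-\langle p,Q\rangle\le\eta(\mathrm{Var}_pQ+H)$;*

*(iii) $\|p^+-p\|_1\le\eta H$.*

Call episode $k$ *optimistic* if $\delta_{k,h}:=Q_{k,h}-r_{k,h}-\mathbb P_hV_{k,h+1}$ is nonnegative everywhere, for every $h$. The next two lemmas compare $V_{k,1}(s_1)$ with the returns of the comparator and of the base-learner.

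**Lemma 3.** *If all episodes are optimistic, then every sequence of compared policies satisfies*

$$\sum_{k=1}^K\big(V_{k,1}^{\pi_k^c}(s_1)-V_{k,1}(s_1)\big)\le\frac{HL(2+P_T)}{\eta}.$$

**Lemma 4.** *If episode $k$ is optimistic, then $\mathbb E_{\pi_k}\sum_h[\mathbb V_hV_{k,h+1}](s_h,a_h)\le2H^2$, and*

$$V_{k,1}(s_1)-V^{\pi_k}_{k,1}(s_1)\le3\eta H^2+\mathbb E_{\pi_k}\sum_h\delta_{k,h}(s_h,a_h).$$

The proofs are in Appendices A.4–A.6.

### 5.2 Policy Evaluation Phase

With a known transition, we use $Q_{k,h}=r_{k,h}+\mathbb P_hV_{k,h+1}$ in place of (5). Otherwise, set

$$\lambda=d/B^2,\qquad\iota=\log\big(64HK^4(1+B^2)\big),\qquad\beta=43\sqrt d\,\iota.$$

For each $(k,h)$ we use two targets, $G^{(1)}=V^{i_k}_{k,h+1}/H$ and $G^{(2)}=(G^{(1)})^2/2$. For $\nu\in\{1,2\}$, let $x^{(\nu)}_{k,h}=\phi_{G^{(\nu)}}(s_{k,h},a_{k,h})$ and $y^{(\nu)}_{k,h}=G^{(\nu)}(s_{k,h+1})$. The weighted ridge estimators are

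$$\Sigma^{(\nu)}_{k,h}=\lambda I+\sum_{t<k}\frac{x^{(\nu)}_{t,h}x^{(\nu)\top}_{t,h}}{\sigma_{t,h}^2},\qquad\widehat\theta^{(\nu)}_{k,h}=\big(\Sigma^{(\nu)}_{k,h}\big)^{-1}\sum_{t<k}\frac{x^{(\nu)}_{t,h}y^{(\nu)}_{t,h}}{\sigma_{t,h}^2}.\tag{4}$$

The two regressions share their weights. Omitting the subscripts $(k,h)$, define

$$\rho=\max_\nu\|x^{(\nu)}\|_{(\Sigma^{(\nu)})^{-1}},\qquad w=\min\{1,\beta\rho\},$$

$$\widehat v=\big[2\langle x^{(2)},\widehat\theta^{(2)}\rangle\big]_{[0,1]}-\big[\langle x^{(1)},\widehat\theta^{(1)}\rangle\big]^2_{[0,1]},\qquad\sigma^2=\max\{\widehat v+4w,\ 1/K,\ \rho/\sqrt d\}.$$

Each base-learner applies the shared estimator to its own value function:

$$Q_{k,h}=\Big[r_{k,h}+\langle\widehat\theta^{(1)}_{k,h},\phi_{V_{k,h+1}}\rangle+\beta\|\phi_{V_{k,h+1}}\|_{(\Sigma^{(1)}_{k,h})^{-1}}\Big]_{[0,H-h+1]}.\tag{5}$$

Let $I_k$ indicate that $\|\widehat\theta^{(\nu)}_{k,h}-\theta^*_h\|_{\Sigma^{(\nu)}_{k,h}}\le\beta$ for all $h$ and $\nu$. It is determined before episode $k$.

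**Lemma 5.** *For any pool, $I_1=\dots=I_K=1$ with probability at least $1-1/K$. Moreover, with $Z=4dH\iota\beta^2$,*

$$\mathbb E\sum_{k,h}I_kw_{k,h}\le14Z+\sqrt{8ZK}.$$

The proof is in Appendix A.7.

### 5.3 Regret Guarantee: Upper and Lower Bounds

**Theorem 2.** *Let $\Gamma\ge0$, $M\in(0,\infty]$ and $\bar C=H^3K(2+\Gamma)\log(1+AH)$. Run Algorithm 1 with the single step size $\eta=\min\{M,\sqrt{\bar C},HK\}/(H^2K)$. Then $M_T\le M$ always, and*

$$\mathrm{Reg}(\Gamma)\le4\sqrt{\bar C}+\frac{\bar C}{M}+\mathcal O\big(\sqrt{d^2H^3K\iota^3}\big).$$

*With a known transition, the last term is absent.*

The proof is in Appendix A.8. Combining Theorems 1 and 2 with the known static lower bound in Lemma 9 gives the minimax rate. The features of our hard instance are padded with zeros when $d>1$.

**Corollary 2.** *Let $H\ge4$ and leave the number of states unrestricted. The minimax value of $\mathrm{Reg}(\Gamma)$ over $M$-stable learners is as follows.*

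*(i) With known transitions, it is $\min\{HK,\sqrt C+C/M\}$ up to a factor $\mathcal O(\log H)$, and up to an absolute constant if $A\ge H$.*

*(ii) With unknown transitions, $B\ge2$, $d\ge4$, $A\ge2^{d-1}$ and $K\ge(d-1)^2H/2$, it is*

$$\widetilde\Theta\Big(\min\Big\{HK,\ \sqrt{d^2H^3K}+\sqrt C+\frac CM\Big\}\Big).$$

When $\sqrt C\le HK$, the rate (1) has three regimes.

- **Small $M$:** if $M\le H^2(1+\Gamma)\log A$, the regret is linear. Useful tracking requires the learner to move at least order $H^2\log A$ times as much as the comparator.
- **Moderate $M$:** from there up to $M=\sqrt C$, the product of regret and movement is of order $C$. Up to logarithms, POWERS-FixShare lies on this curve whenever its guarantee is nontrivial.
- **Large $M$:** beyond $\sqrt C$, further movement does not improve the rate.

## 6 Optimal Dynamic Regret with Unknown $P_T$

The meta-algorithm of [1] chooses a base-learner separately at each state, which introduces the switching number $S_T$. Following the principle of weighting by total return [7, 8], Algorithm 1 draws one base-learner for the whole episode. Optimism holds for all base-learners, while estimation error is paid only for the one that is executed.

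**Theorem 3.** *Run Algorithm 1 with $\eta_i=2^{1-i}/H$ and $N=1+\lceil\log_2K\rceil$. For every $\Gamma\ge0$,*

$$\mathrm{Reg}(\Gamma)\le5\sqrt{H^3K(2+\Gamma)\log(1+AH)}+\mathcal O\big(\sqrt{d^2H^3K\iota^3}\big).$$

The proof is in Appendix A.8. This matches Corollary 2 for $M=\infty$. We claim no movement bound for this ensemble.

## 7 Conclusion and Future Work

We determined the trade-off between expected dynamic regret and policy movement for a fixed initial state and unrestricted state spaces. Up to logarithms, the non-stationary term of [1] can be reduced by $\sqrt H$ and no further, and each factor saved in regret costs the same factor in movement.

Two questions remain. First, with polynomially many states, our bounds on the movement term differ by a factor of about $H$. Second, we have not attained the whole trade-off without knowing $\Gamma$.

## A Proofs

### A.1 Proof of Lemma 1

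*Proof.* Group the rounds into *cycles* of $m$ consecutive rounds, so that each address occurs once per cycle. Fix one action for each label. In round $u$, the comparator acts as follows.

- At a stage $h\le m$, it plays the all-zero label if $h<g_u$ and the all-one label otherwise.
- At a writing stage with address $g\ge1$, it writes the next block of $z_{u'}$, where $u'$ is the round of the current cycle with $g_{u'}=g$.
- Everywhere else, it plays a fixed action.

After the last phase, the comparator does not change.

**Path length.** Between consecutive rounds of one cycle, only stage $g_u$ changes, at cost 2. Between cycles, at most $3m$ stages change, at cost at most $6m$. There are at most $U$ rounds, so

$$P_T\le2(U-1)+6m\cdot\frac{U-1}{m}=8(U-1)\le\Gamma.$$

**Return of the comparator.** In round $u$ the comparator produces address $g_u$ and word $z_u$. By (2), it earns $m\tau$ in each batch whose coin agrees with the majority of its phase. A phase has $(n+|Y|)/2$ such batches, where $Y$ is a sum of $n$ independent signs. Hölder's inequality gives

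$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}/(\mathbb EY^4)^{1/2}\ge\sqrt{n/3}\ge\sqrt n/2.$$

The comparator's expected total return is therefore at least

$$m\Phi\tau\,(n/2+\sqrt n/4).\tag{6}$$

**Return of the learner.** Fix a batch in phase $i$ of round $u$, with first episode $k_0$ and coin $\chi$. Let $e=\lfloor(i-1)/b\rfloor$. For $j\in[m]$, put

$$h_j=m+j+e,\qquad s^j=\big(h_j,g_u,j,(z_{u,1},\dots,z_{u,be})\big).$$

Let $\mathcal A_\chi$ be the set of actions whose label has $\chi$ in position $i-be$.

A trajectory with delay $j$ is paid only if it visits $s^j$ and plays an action of $\mathcal A_\chi$ there. Each delay has probability $1/m$ and the payment is $m$. For every episode $k$ of the batch, it follows that

$$V^{\pi_k}_{k,1}(s_1)\le\sum_{j=1}^m\pi_{k,h_j}(\mathcal A_\chi\mid s^j)\le\sum_{j=1}^m\pi_{k_0,h_j}(\mathcal A_\chi\mid s^j)+\frac12\|\pi_k-\pi_{k_0}\|,$$

where the second inequality holds because the stages $h_1,\dots,h_m$ are distinct.

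The states $s^j$ depend only on earlier phases, and the rewards before episode $k_0$ depend only on earlier coins. Hence $\chi$ is independent of $(\pi_{k_0},s^1,\dots,s^m)$. Since $\mathcal A_0$ and $\mathcal A_1$ partition $\mathcal A$, the last sum has expectation $m/2$.

The distance $\|\pi_k-\pi_{k_0}\|$ vanishes for $k=k_0$, and is otherwise at most the movement within the batch. Summing over all batches bounds the learner's expected return by $m\Phi\tau n/2+\frac{\tau-1}2\mathbb E[M_T]$. Subtracting this from (6) proves the lemma. ∎

### A.2 Proof of Theorem 1

*Proof.* Take $\ell=\min\{m,\lfloor\log_2(S/H^3)/b\rfloor\}$. Since $S\ge H^4A$, we have $\ell\ge1$ and $S/H^3\ge S^{1/4}$, and the MDP has at most $S$ states. Using $m\ge H/7$, $b\ge\frac12\log_2A$ and $U\ge(1+\Gamma)/9$, we obtain

$$b\ell\ge\min\{bm,\tfrac18\log_2S\}\ge\Lambda/14,\qquad\Phi_0\ge(1+\Gamma)\Lambda/126.\tag{7}$$

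Let $R$ be the largest expected dynamic regret over the finitely many choices of $(\Phi,n,\tau)$ and of the coins. Each choice fixes the rewards and the comparator. By averaging, Lemma 1 gives a lower bound on $R$.

**Case 1: $K<\Phi_0$.** Taking $\Phi=K$ and $n=\tau=1$ gives $R\ge mK/4$, which suffices.

**Case 2: $K\ge\Phi_0$.** Take $\Phi=\Phi_0$. With $\tau=1$ and $n=\lfloor K/\Phi_0\rfloor$, we get

$$R\ge\frac m4\sqrt{K\Phi_0/2}.\tag{8}$$

This settles $M=\infty$. For finite $M$, let $n=\lceil(4M/(m\Phi_0))^2\rceil$, so that $M\le m\Phi_0\sqrt n/4$. If $n\Phi_0\le K$, choose $\tau=\lfloor K/(n\Phi_0)\rfloor$. Lemma 1 gives

$$R\ge\frac18m\Phi_0\tau\sqrt n\ge\frac{mK}{16\sqrt n}.$$

If $n\Phi_0>K$, the bound $R\ge mK/(16\sqrt n)$ follows from (8) instead. Since $\sqrt n\le1+4M/(m\Phi_0)$, in either situation

$$R\ge\frac1{32}\min\Big\{mK,\ \frac{m^2K\Phi_0}{4M}\Big\}.\tag{9}$$

Averaging (8) and (9) and substituting (7) proves the theorem. ∎

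### A.3 Proof of Corollary 1

*Proof.* POWERS-FixShare takes an exponential-weights step on values in $[0,H]$, with $\eta H\le\sqrt{(\Gamma+\log A)/K}$. It then mixes in the uniform distribution with weight $1/(KH)$.

The proof of Lemma 2(iii) also applies to $\alpha=0$ and positive distributions, so the first operation moves each distribution by at most $\eta H$. The second moves it by at most $2/(KH)$. Thus

$$M_T\le H\sqrt{K(\Gamma+\log A)}+2\le M_0.$$

Since $\Gamma+\log A\le2(1+\Gamma)\log A$, we have $C/M_0\ge\frac13H^2\sqrt{K(1+\Gamma)\log A}$. Theorem 1 now applies. ∎

### A.4 Proof of Lemma 2

*Proof.* On the simplex, $D_\alpha$ is the Bregman divergence of $\sum_a(q_a+\alpha)\log(q_a+\alpha)$. First-order optimality and the three-point identity give, for every $q$,

$$\eta\langle q-p^+,Q\rangle\le D_\alpha(q,p)-D_\alpha(q,p^+)-D_\alpha(p^+,p).\tag{10}$$

Rearranging proves (i).

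The first part of (ii) holds because $q=p$ is feasible and $D_\alpha\ge0$. For $y,y'>0$ and $|t|\le1$, maximizing over $y$ shows that

$$(y-y')t-\big(y\log(y/y')-y+y'\big)\le y'(e^t-1-t)\le y't^2.$$

Sum this over $a$ with $y=p_a^++\alpha$, $y'=p_a+\alpha$ and $t=\eta(Q_a-\langle p,Q\rangle)$. The result is

$$\eta(V-\langle p,Q\rangle)\le\eta^2(\mathrm{Var}_pQ+A\alpha H^2),$$

which completes (ii).

The shifted vectors have total mass at most 2, so Pinsker's inequality gives $D_\alpha(q,p)\ge\frac14\|q-p\|_1^2$. Taking $q=p$ in (10) yields

$$\tfrac12\|p^+-p\|_1^2\le\eta\langle p^+-p,Q\rangle\le\tfrac12\eta H\|p^+-p\|_1,$$

which proves (iii). ∎

### A.5 Proof of Lemma 3

*Proof.* For any policy $\pi$, telescoping over the stages gives

$$V_{k,1}(s_1)-V^\pi_{k,1}(s_1)=\mathbb E_\pi\sum_h\big[\delta_{k,h}(s_h,a_h)+V_{k,h}(s_h)-Q_{k,h}(s_h,a_h)\big].\tag{11}$$

Define

$$f(a,p)=\log\frac{1+\alpha}{p_a+\alpha}+\alpha\sum_{a'}\log\frac{1+\alpha}{p_{a'}+\alpha}\in[0,2L].$$

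Then $D_\alpha(q,p)-D_\alpha(q,p^+)=\mathbb E_{a\sim q}[f(a,p)-f(a,p^+)]$. The trajectory functional $F_k=\sum_hf(a_h,\pi_{k,h}(\cdot\mid s_h))$ takes values in $[0,2HL]$. By (11), optimism and Lemma 2(i),

$$\eta\sum_k\big(V^{\pi_k^c}_{k,1}(s_1)-V_{k,1}(s_1)\big)\le\sum_k\mathbb E_{\pi_k^c}[F_k-F_{k+1}]\le2HL+\sum_{k=2}^K\big(\mathbb E_{\pi^c_k}F_k-\mathbb E_{\pi^c_{k-1}}F_k\big).$$

Couple the trajectories of $\pi_k^c$ and $\pi^c_{k-1}$ stage by stage, using a maximal coupling of the actions and common transitions while they agree. They differ with probability at most $\frac12\|\pi^c_k-\pi^c_{k-1}\|$. The last sum is therefore at most $HLP_T$. ∎

### A.6 Proof of Lemma 4

*Proof.* Omit the index $k$, evaluate all functions along a trajectory of $\pi=\pi_k$, and let $\bar Q_h(s)=\langle\pi_h(\cdot\mid s),Q_h(s,\cdot)\rangle$. Then

$$\begin{aligned}\mathbb E_\pi\sum_h\big[\mathrm{Var}_{\pi_h}Q_h+\mathbb V_hV_{h+1}\big]&=\mathbb E_\pi\sum_h\big[Q_h^2-\bar Q_h^2+V_{h+1}^2-(\mathbb P_hV_{h+1})^2\big]\\&\le\mathbb E_\pi\sum_h\big[\big(Q_h^2-(\mathbb P_hV_{h+1})^2\big)+\big(V_h^2-\bar Q_h^2\big)\big]\\&\le2H\,\mathbb E_\pi\sum_h\big[Q_h-\mathbb P_hV_{h+1}+V_h-\bar Q_h\big]\\&=2HV_1(s_1)\le2H^2.\end{aligned}$$

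The first inequality uses $V_{H+1}=0$. The second uses $0\le\mathbb P_hV_{h+1}\le Q_h\le H$, from optimism, and $0\le\bar Q_h\le V_h\le H$, from Lemma 2(ii). This proves the first claim.

By Lemma 2(ii) and the same display, $\mathbb E_\pi\sum_h(V_h-\bar Q_h)\le\eta(2H^2+H^2)$. Substituting into (11) proves the second claim. ∎

### A.7 Proof of Lemma 5

*Proof.* Let $v_{k,h}=[\mathbb V_hG^{(1)}](s_{k,h},a_{k,h})$. It equals $2\langle x^{(2)},\theta_h^*\rangle-\langle x^{(1)},\theta_h^*\rangle^2$. When $I_k=1$, Cauchy–Schwarz gives $|\widehat v-v|\le4w$, and so

$$v\le\widehat v+4w\le v+8w.\tag{12}$$

The map $t\mapsto t^2/2$ is 1-Lipschitz on $[0,1]$. Hence both targets have conditional variance at most $v$.

**Confidence sets.** Fix $h$ and $\nu$. Let $\mathcal G_k$ contain the earlier episodes, $r_k$, $i_k$, and the current trajectory through $(s_{k,h},a_{k,h})$. The target functions, $x^{(\nu)}_{k,h}$, $v_{k,h}$ and $\sigma_{k,h}$ are $\mathcal G_k$-measurable. Apply Lemma 6 to the features $x^{(\nu)}_{k,h}/\sigma_{k,h}$ and the noises

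$$\xi_k=\mathbb 1\{\sigma_{k,h}^2\ge v_{k,h}\}\,\big(y^{(\nu)}_{k,h}-\langle x^{(\nu)}_{k,h},\theta^*_h\rangle\big)/\sigma_{k,h},$$

with $R=\sqrt K$ and failure probability $1/(2HK)$.

The maximum in Lemma 6 is at most $\max_k\rho_{k,h}/\sigma_{k,h}^2\le\sqrt d$. Both logarithms are at most $\iota$, so the radius is at most $(12+24+6+1)\sqrt d\,\iota=\beta$. All $2H$ applications succeed with probability at least $1-1/K$.

On this event we argue by induction. We have $I_1=1$ because $\sqrt\lambda B\le\beta$. If $I_1=\dots=I_k=1$, then (12) shows that all indicators in $\xi_1,\dots,\xi_k$ equal one. The estimators in Lemma 6 then coincide with (4), and so $I_{k+1}=1$.

**Sum of widths.** Let $W=\sum_{k,h}I_kw_{k,h}$, $\mathcal V=\sum_{k,h}I_kv_{k,h}$ and $J=4dH\iota$, so that $Z=\beta^2J$. Applying Lemma 7 to the $2H$ regressions gives $\sum_{k,h}\min\{1,\rho^2/\sigma^2\}\le J$. Split the pairs $(k,h)$ with $I_k=1$ into three groups.

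- Pairs with $\rho>\sigma$ contribute at most $J$ to $W$.
- Pairs with $\rho\le\sigma$ and $\sigma^2=\rho/\sqrt d$ satisfy $\rho\le\rho^2/\sigma^2$. They contribute at most $\beta J$.
- The remaining pairs satisfy $\rho\le\sigma$ and, by (12), $\sigma^2\le v+8w+1/K$. By Cauchy–Schwarz, they contribute at most $\sqrt{Z(\mathcal V+8W+H)}$.

Since $H,J,\beta J\le Z$ and $\sqrt{8ZW}\le W/2+4Z$, we obtain $W\le14Z+2\sqrt{Z\mathcal V}$.

When $I_k=1$, the expression inside (5) is at least $r_{k,h}+\mathbb P_hV_{k,h+1}$, which lies in $[0,H-h+1]$. Episode $k$ is then optimistic for every base-learner. Applying Lemma 4 conditionally on the earlier episodes, $r_k$ and $i_k$ gives $\mathbb E\mathcal V\le2K$. Jensen's inequality completes the proof. ∎

### A.8 Proofs of Theorems 2 and 3

*Proof.* Fix any base-learner $i$ and let $\mu_i=\eta_iH^2K$. We decompose $\max_{P_T\le\Gamma}\text{D-Regret}(K)$ as

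$$\underbrace{\max_{P_T\le\Gamma}\sum_k\big(V^{\pi^c_k}_{k,1}(s_1)-X_k^i\big)}_{\text{base-regret}}+\underbrace{\sum_k\big(X_k^i-X_k^{i_k}\big)}_{\text{meta-regret}}+\underbrace{\sum_k\big(X_k^{i_k}-V^{\pi_k}_{k,1}(s_1)\big)}_{\text{estimation error}}.$$

**Base-regret.** If all $I_k=1$, Lemma 3 bounds this term by $\bar C/\mu_i+3\mu_i$. Otherwise it is at most $HK+3\mu_i$. By Lemma 5, its expectation is at most $\bar C/\mu_i+3\mu_i+H$.

**Meta-regret.** The vector $X_k\in[-3H,H]^N$ is determined by $r_k$ and the earlier episodes. Hence $\mathbb EX_k^{i_k}=\mathbb E\langle p_k,X_k\rangle$. Lemma 8 bounds the expected meta-regret by $3H\sqrt{K\log N}$. The term vanishes when $N=1$.

**Estimation error.** If $I_k=1$, then (5) gives $\delta^{i_k}_{k,h}(s_{k,h},a_{k,h})\le2Hw_{k,h}$. If $I_k=0$, the episode contributes at most $H$. Lemmas 4 and 5 bound the expectation by $2H(14Z+\sqrt{8ZK})+H$.

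If $Z\le K$, the last quantity is $\mathcal O(H\sqrt{ZK})$. If $Z>K$, the entire regret is at most $HK\le H\sqrt{ZK}$. Since $Z=86^2d^2H\iota^3$, in both cases

$$\mathrm{Reg}(\Gamma)\le\frac{\bar C}{\mu_i}+3\mu_i+3H\sqrt{K\log N}+\mathcal O\big(\sqrt{d^2H^3K\iota^3}\big).\tag{13}$$

With a known transition, $\delta_{k,h}=0$, and Lemmas 3 and 4 give (13) without its last term.

Both regret claims are trivial if $\sqrt{\bar C}\ge HK$, so suppose otherwise. For Theorem 2, substitute $N=1$ and $\mu_1=\min\{M,\sqrt{\bar C}\}$ into (13). For Theorem 3, the numbers $\mu_i$ halve from $HK$ down to at most $H\le\sqrt{\bar C}$. One of them lies in $[\sqrt{\bar C}/2,\sqrt{\bar C}]$. Substitute it into (13) and use $\log N\le\iota$.

Finally, for every choice of parameters in Theorem 2, Lemma 2(iii) gives $M_T\le\eta H^2K\le M$. ∎

## B Supporting Lemmas

**Lemma 6 (Zhou and Gu [14, Theorem 4.3], with $\sigma=\epsilon=1$).** *Let $(\mathcal G_k)$ be a filtration, $R\ge1$ and $\lambda>0$. Let $x_k\in\mathbb R^d$ be $\mathcal G_k$-measurable with $\|x_k\|_2\le R$. Let $\xi_k$ be $\mathcal G_{k+1}$-measurable with $\mathbb E[\xi_k\mid\mathcal G_k]=0$, $\mathbb E[\xi_k^2\mid\mathcal G_k]\le1$ and $|\xi_k|\le R$. Define*

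$$\Sigma_k=\lambda I+\sum_{t\le k}x_tx_t^\top,\qquad\theta_k=\Sigma_k^{-1}\sum_{t\le k}x_t\big(\langle x_t,\theta^*\rangle+\xi_t\big),\qquad\kappa_k=\log\frac{32(1+\log R)k^2}{\delta}.$$

*With probability at least $1-\delta$, for all $k$,*

$$\|\theta_k-\theta^*\|_{\Sigma_k}\le12\sqrt{d\kappa_k\log\Big(1+\frac{kR^2}{d\lambda}\Big)}+24\kappa_k\max_{t\le k}\Big(|\xi_t|\min\{1,\|x_t\|_{\Sigma_{t-1}^{-1}}\}\Big)+6\kappa_k+\sqrt\lambda\|\theta^*\|_2.$$

**Lemma 7 (Abbasi-Yadkori et al. [19, Lemma 11]).** *In the notation of Lemma 6,*

$$\sum_{k=1}^K\min\{1,\|x_k\|^2_{\Sigma_{k-1}^{-1}}\}\le2d\log\big(1+KR^2/(d\lambda)\big).$$

**Lemma 8 (Cesa-Bianchi and Lugosi [20, Theorem 2.2]).** *For $N$ experts with gains in an interval of length $G$, exponential weights with uniform initialization and step size $\varepsilon>0$ has regret at most $(\log N)/\varepsilon+\varepsilon G^2K/8$ on every sequence of $K$ gain vectors.*

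**Lemma 9 (Zhou et al. [13]; see also [4, Theorem 5.3]).** *Let $B\ge2$, $d\ge4$, $H\ge3$ and $K\ge(d-1)^2H/2$. Every learner has expected static regret $\Omega(\sqrt{d^2H^3K})$ on some linear mixture MDP with norm bound $B$, a fixed initial state and $2^{d-1}$ actions.*

Duplicating actions extends Lemma 9 to every $A\ge2^{d-1}$.
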